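\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\begin{document}

\title{One Action at a Time: A Simpler Proof for Minimum
Counterfactual Explanations in PageRank Recommenders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recommendation can be explained by a smallest set of the user's
actions without which another item would be ranked first. Ghazimatin,
Balalau, Saha Roy and Weikum (WSDM 2020) showed that such a set can be
found in polynomial time for recommenders based on Personalized
PageRank. Their proof decomposes an infinite sum over walks. We prove
the same theorem directly from the definition of a stationary
distribution. Run the recommender on each action \emph{alone}, and scale
the result so that the user's own score equals the weight of that
action. These vectors \emph{add up} to give the ranking for any set of
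actions. Verifying this takes one line, and sorting then yields a
minimum explanation. The additivity is an instance of a known mixing
principle for Markov decision processes, and we prove it in full.
\end{abstract}

\maketitle

\section{Introduction}

\noindent\textbf{Motivation.}
A user who asks why she was shown an item can be given a concrete
answer: had she not bought these shoes and rated that camera, she would
have seen something else. Ghazimatin et al.~\cite{prince} introduced
such \emph{counterfactual explanations} for recommenders that rank items
by Personalized PageRank (PPR). The main theorem behind their method,
\textsc{Prince}, says that a smallest explanation is computable in
polynomial time. This holds even though there are exponentially many
sets of actions, and deleting any of them can move every score.

\smallskip
\noindent\textbf{Limitations of existing proofs.}
The simplest earlier proof that we know is the original
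one~\cite[Sec.~4]{prince}. It reaches a sorting problem in five steps:
\begin{enumerate}
\item expand PPR as an infinite series over walks;
\item cut each walk at its last visit to the user, and evaluate the sum
over the first pieces;
\item detach the first edge of the second piece;
\item identify the sum over what is left with a PPR score in a graph
where the user has no actions;
\item cancel the return factor and the renormalization of the edge
weights when two items are compared.
\end{enumerate}
General methods for optimizing PageRank over edge sets rely on heavier
tools, such as the ellipsoid method~\cite{fercoq} or policy
iteration~\cite{bojchevski}.

\smallskip
\noindent\textbf{Approach.}
We never derive a formula for PPR. Instead, we compare ordinary runs of
the recommender with each other. The transition matrix for a set of
actions is the weighted mean of the matrices for the single actions, and
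all these matrices agree outside the user's row. The suitably scaled
single-action PPR vectors therefore have a stationary sum, because
\emph{deviations from a mean add up to zero}. The same principle is used
for mixing policies in Markov decision processes~\cite{ortner,feinberg}.

\smallskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We replace steps (1)--(5) by a single finite identity,
Eq.~\eqref{eq:key}. The concluding sort is that of~\cite{prince}.
\item We retain the full theorem: arbitrary weighted directed graphs,
the RecWalk recommender, exact optimality, and the same running time
outside the PPR computations.
\item The resulting algorithm treats the recommender as a black box and
calls it once per action, whatever the number of candidate items.
\end{itemize}

\section{Computational Model}
\label{sec:model}

\noindent\textbf{Graph and actions.}
Let $G=(V,E)$ be a directed graph with positive edge weights, in which,
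as in~\cite{prince}, every node has an outgoing edge. Fix a user
$u\in V$ and a set of items $I\subseteq V\setminus\{u\}$. Further node
and edge types may be present and play no role. Let $N$ be the set of
edges leaving $u$, and let $A\subseteq N$ be the \emph{actions}, that
is, the edges that may be deleted. We write $w_a$ for the weight of
$a\in N$, and $w(K)=\sum_{a\in K}w_a$. Vectors are rows, $e_v$ is the
unit vector of node $v$, and all numerical input is rational.

\smallskip
\noindent\textbf{Personalized PageRank.}
Suppose that $u$ keeps only a nonempty set $K\subseteq N$ of its edges.
Let $W_K$ be the transition matrix of the walk that follows an outgoing
edge with probability proportional to its weight. The RecWalk
recommender~\cite{recwalk} blends this walk with a fixed stochastic
similarity matrix $S$, and with jumps to $u$:
\begin{equation}
\label{eq:P}
\begin{aligned}
M_K&=\beta W_K+(1-\beta)S,\\
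P_K&=\alpha\,\mathbf{1}^{\!\top}e_u+(1-\alpha)M_K .
\end{aligned}
\end{equation}
Here $0<\alpha<1$ and $0<\beta\le 1$; plain PPR is the case $\beta=1$.
The \emph{PPR vector} $p_K$ is the stationary distribution of $P_K$.
Equivalently,
\begin{equation}
\label{eq:ppr}
p_K=\alpha e_u+(1-\alpha)\,p_KM_K .
\end{equation}
It is unique, as $\mathrm{Id}-(1-\alpha)M_K$ is strictly diagonally
dominant, and it satisfies $p_K(u)\ge\alpha>0$. For $K=\{a\}$ we write
$P_a$ and $p_a$.

The set $K$ enters Eq.~\eqref{eq:P} only through the choice of an edge
at $u$, where $a\in K$ has probability $w_a/w(K)$. In other words,
\emph{only row $u$ of $P_K$ depends on $K$}, and
\begin{equation}
\label{eq:mean}
P_K(u,\cdot)=\sum_{a\in K}\frac{w_a}{w(K)}\,P_a(u,\cdot).
\end{equation}

In~\cite{prince}, the blend with $S$ is formed first, and the whole row
of $u$ is renormalized after a deletion. This is the special case of our
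model in which $G$ is the blended graph, $\beta=1$, and $A$ contains all
edges of $N$ except a possible loop $(u,u)$.

\smallskip
\noindent\textbf{Counterfactual explanations.}
Let $C$ be a set of candidate items. In~\cite{prince}, these are the
items that are not out-neighbors of $u$ in $G$, or the highest-ranked
few of them. The recommendation $rec$ maximizes $p_N$ over $C$. A set
$D\subseteq A$ with $D\ne N$ is a \emph{counterfactual explanation} if
\[
p_{N\setminus D}(i)>p_{N\setminus D}(rec)\quad\text{for some }i\in C .
\]

\smallskip
\noindent\textbf{Formal problem statement.}
Return a counterfactual explanation with as few actions as possible, or
report that there is none.

\section{The Single-Action Algorithm}
\label{sec:algo}

For each edge $a\in N$, we run the recommender with $a$ as the only edge
leaving $u$, and rescale the output:
\begin{equation}
\label{eq:x}
x_a=\frac{w_a}{p_a(u)}\,p_a .
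\end{equation}
Thus $x_aP_a=x_a$ and $x_a(u)=w_a$. We put $x_K=\sum_{a\in K}x_a$.

Algorithm~\ref{alg:main} reads $x_a(i)$ as the number of votes that $a$
casts for item $i$. For each rival of $rec$, it withdraws the actions
that favor $rec$ the most, until the rival leads.

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\KwIn{the recommender on $G$, $u$, $A$, $C$, $rec$}
\KwOut{a minimum counterfactual explanation, or \textsc{none}}
compute $x_a$ for every $a\in N$\;
\ForEach{$i\in C\setminus\{rec\}$}{
  $d_a\gets x_a(rec)-x_a(i)$ for every $a\in N$\;
  sort $A$ by non-increasing $d_a$\;
  record the shortest prefix $D$ with
  $\sum_{a\in D}d_a>\sum_{a\in N}d_a$, if there is one\;
}
\Return a smallest recorded set, or \textsc{none} if no set was recorded\;
\caption{Explanation from single-action runs}
\label{alg:main}
\end{algorithm}

\smallskip
\noindent\textbf{Toy example.}
Take $\alpha=1/2$ and $\beta=1$. The user has three actions
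$a_j=(u,n_j)$ of weight $8$. The other edges have weight $1$ and are
$(n_1,rec)$, $(n_2,i)$, $(n_3,rec)$, $(n_3,u)$, $(rec,u)$ and $(i,u)$.
Table~\ref{tab:toy} lists the vectors. The differences $d_a$ are
$2,-2,1$, with total $1$. Since $2>1$, the algorithm returns $\{a_1\}$.
The last row shows that $i$ then outranks $rec$.

\begin{table}[t]
\centering
\begin{tabular}{l c c c c c c c}
\toprule
 & $u$ & $n_1$ & $n_2$ & $n_3$ & $rec$ & $i$ & \textbf{Total}\\
\midrule
$x_{a_1}$ & 8 & 4 & 0 & 0 & 2 & 0 & 14\\
$x_{a_2}$ & 8 & 0 & 4 & 0 & 0 & 2 & 14\\
$x_{a_3}$ & 8 & 0 & 0 & 4 & 1 & 0 & 13\\
\midrule
$x_N$ & 24 & 4 & 4 & 4 & \textbf{3} & 2 & 41\\
$x_{N\setminus\{a_1\}}$ & 16 & 0 & 4 & 4 & 1 & \textbf{2} & 27\\
\bottomrule
\end{tabular}
\caption{Vectors for the toy example. Each row, divided by its total, is
the PPR vector for the actions that are kept.}
\label{tab:toy}
\end{table}

\section{Correctness Proof}
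\label{sec:proof}

The argument has two parts:
\begin{itemize}
\item[(i)] adding the votes of the kept edges gives the true ranking;
\item[(ii)] sorting finds the fewest actions whose withdrawal changes
the winner.
\end{itemize}

\begin{theorem}
\label{thm:add}
For every nonempty $K\subseteq N$, the vector $x_K$ is a positive
multiple of $p_K$.
\end{theorem}

\begin{proof}
We have
\begin{equation}
\label{eq:key}
\begin{aligned}
x_KP_K-x_K&=\sum_{a\in K}x_a(P_K-P_a)\\
&=\sum_{a\in K}w_a\bigl(P_K(u,\cdot)-P_a(u,\cdot)\bigr)=0 .
\end{aligned}
\end{equation}
The first equality uses $x_a=x_aP_a$. The second holds because $P_K-P_a$
vanishes outside row $u$ and $x_a(u)=w_a$. The third is
Eq.~\eqref{eq:mean}. As $x_K$ is nonnegative and nonzero, dividing it by
its total gives the stationary distribution of $P_K$.
\end{proof}

\begin{theorem}[Main theorem of~\cite{prince}]
\label{thm:main}
There is a polynomial-time algorithm that returns a minimum
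counterfactual explanation for $(u,rec)$, or reports that none exists.
\end{theorem}

\begin{proof}
We show that Algorithm~\ref{alg:main} does so. Fix a rival $i$. By
Theorem~\ref{thm:add}, deleting $D\neq N$ puts $i$ above $rec$ exactly
when $x_{N\setminus D}(i)>x_{N\setminus D}(rec)$, that is, when
\begin{equation}
\label{eq:test}
\sum_{a\in D}d_a>\sum_{a\in N}d_a .
\end{equation}
The excluded set $D=N$ never passes this test. Among all sets of $k$
actions, the $k$ actions with the largest $d_a$ maximize the left side.
So if any set passes, the sorted prefix of the same size passes too.
Taking the shortest passing prefix over all rivals gives a minimum
explanation. If no prefix passes, there is no explanation.

The algorithm solves Eq.~\eqref{eq:ppr} $|N|$ times, which Gaussian
elimination does exactly in polynomial bit complexity~\cite{edmonds}.
It then sorts and adds at most $|N|$ numbers per rival.
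\end{proof}

In the setting of~\cite{prince} we have $|N|\le|A|+1$. The work outside
the PPR computations is thus $O(|I|\,|A|\log|A|)$ arithmetic operations,
which is the bound stated there. The replacement item for the returned
set $D$ is a maximizer of $x_{N\setminus D}$ over $C$, so it needs no
further PPR computation.

The proof is now complete. The two remarks below are not used in it.

\smallskip
\noindent\textbf{Other conventions.}
The boundary cases of the definition can be settled in other ways, and
Theorem~\ref{thm:main} holds for each of the following.
\begin{itemize}
\item \emph{Ties are broken by a fixed order.} For rivals that win a tie
against $rec$, use $\ge$ in Eq.~\eqref{eq:test} and discard $D=N$.
\item \emph{Deleting an action $(u,i)$ makes item $i$ a candidate.} For
this rival, put $(u,i)$ first, sort the other actions, and consider
nonempty prefixes. Each such prefix maximizes the left side of
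Eq.~\eqref{eq:test} among the sets of its size that contain $(u,i)$.
\item \emph{A fallback rule serves users with no edges.} If $A=N$ and
the algorithm returns \textsc{none}, test the one remaining set $D=N$
directly.
\end{itemize}

\smallskip
\noindent\textbf{Relation to the scores of \textsc{Prince}.}
The auxiliary factorization theorem of~\cite[Sec.~4]{prince} can also be
recovered. Let $\beta=1$, let $W_0$ be $W_N$ with row $u$ set to zero,
and let $R=\alpha(\mathrm{Id}-(1-\alpha)W_0)^{-1}$. For $i\ne u$, the
entry $R(n,i)$ is the score written $PPR(n,i|A)$ in~\cite{prince}. For
$a=(u,n)$, Eq.~\eqref{eq:ppr} reads
\[
p_a\bigl(\mathrm{Id}-(1-\alpha)W_0\bigr)
=\alpha e_u+(1-\alpha)\,p_a(u)\,e_n .
\]
Multiplying by $R/\alpha$ and using $e_uR=\alpha e_u$ gives
\[
x_a(i)=\frac{1-\alpha}{\alpha}\,w_a\,R(n,i)\qquad(i\ne u).
\]
By Theorem~\ref{thm:add} and $x_K(u)=w(K)$, we have
$p_K=p_K(u)\,x_K/w(K)$. Hence, for $i\ne u$,
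\[
p_K(i)=p_K(u)\,\frac{1-\alpha}{\alpha}
\sum_{(u,n)\in K}W_K(u,n)\,R(n,i),
\]
which is that factorization. The formula for $x_a(i)$ also shows that
the numbers $d_a$ are the sorting keys of \textsc{Prince}, up to a
common positive factor.

\section{Related Work}

The problem, Theorem~\ref{thm:main}, and the idea of sorting additive
contributions separately for each rival are due to Ghazimatin et
al.~\cite{prince}. Later work has used counterfactuals in graph
recommenders to explain missing recommendations~\cite{attolou} and
recommendation bias~\cite{zafeiriou}, and has benchmarked
\textsc{Prince} against newer explainers~\cite{nguyen}.

The influence of a page's outgoing links on PageRank was analyzed by
Avrachenkov and Litvak~\cite{avrachenkov}. Optimization over the links
of many pages has been approached through stochastic shortest
paths~\cite{csaji}, ergodic control~\cite{fercoq}, and policy iteration
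with a budget for each node~\cite{bojchevski}. The last method, run for
every rival and every budget at $u$, offers another route to minimum
explanations on unweighted graphs. These methods solve more general
problems and need correspondingly more theory.

The principle behind Theorem~\ref{thm:add} is not new.
Ortner~\cite[Lemma~3.1]{ortner} gives the stationary distribution for a
mixture of two policies that differ in one state and induce irreducible
chains. He too proves it by checking stationarity.
Theorem~\ref{thm:add} is that formula for any number of choices, without
irreducibility, and scaled so that the mixture becomes a plain sum.
Feinberg and Rothblum~\cite{feinberg} develop the corresponding theory
for occupancy measures, under the name of \emph{splitting} a policy at a
state. Our contribution is to observe that this principle replaces the
entire walk analysis behind \textsc{Prince}. We are not aware of an
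earlier proof of Theorem~\ref{thm:main} along these lines.

\section{Conclusions and Future Work}

Minimum counterfactual explanations for PPR are easy to find because,
after one rescaling, each action casts a fixed number of votes for each
item. The proof uses only that deletions affect a single row, that this
row is a weighted mean, and that the stationary distributions are unique
and positive at $u$.

Algorithm~\ref{alg:main} needs one PPR computation per action, whereas
the implementation in~\cite{prince} uses a reverse computation for each
candidate item. We have run no experiments, and it remains to be
measured which is faster on real data.

\end{document}
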